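# Counting the Equilibrium Subnetworks of the Origin-Based Traffic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** At equilibrium, the travelers from each origin are confined to an acyclic subnetwork of minimum cost routes. We ask how many combinations of these subnetworks a network with $k$ origins and $m$ links can have, and how many of them can occur as demand grows. For arbitrary positive link costs the number is at most $(2k)^{O(m)}$, so the subnetworks of all origins together can be recorded in $O(\log 2k)$ bits per link. For $k\ge128$ and $m$ large enough relative to $k$, we construct networks with affine costs and identical travelers in which $k^{\Omega(m)}$ combinations occur as a single O-D flow increases. In that range, the worst-case number of pieces of the parametric equilibrium with affine costs is therefore $k^{\Theta(m)}$. When the number of origins is unrestricted, it is at least $2^{\Omega(m\log\log m)}$. The best earlier lower bound known to us is $2^{\Omega(m)}$.

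## Introduction

The origin-based algorithm of Bar-Gera (2002) separates the choice of links from the choice of flows. The first choice is recorded in one acyclic subnetwork per origin, and these subnetworks are stored as if they were unrelated. For the Chicago regional network, Bar-Gera reports 112 MB for a complete solution and 93 MB for a mere set of minimum cost trees. At equilibrium, however, all origins respond to the same link costs. It is natural to ask how much freedom this leaves. With $k$ origins and $m$ links, does each link carry about $k$ bits of combinatorial information, a constant number, or something in between?

The question has a sharper form. A planner usually holds the network and its cost functions fixed and varies the demand. With affine costs the equilibrium then moves linearly until the subnetwork of some origin changes. It is known that one origin can produce exponentially many changes. Whether additional origins can produce substantially more does not seem to have been examined.

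We show that the answer to the first question is of order $\log k$ bits per link in the worst case, however large the network is. The upper bound needs no assumption on the costs other than positivity. We then show that a single growing O-D flow can force $k^{\Omega(m)}$ different combinations of subnetworks, with affine costs, provided that $k\ge128$ and that $m$ exceeds a threshold $m_0(k)=2^{O(k^{1/3}\log k)}$. In particular, no bound of the form $C^m$ holds for the number of pieces of the equilibrium with many origins.

Section 1 states the problem, §2 reviews earlier bounds, and §3 explains the ideas informally. The upper bound is proved in §4. The lower bound is developed in §5 as a system of equations and in §6 as a network. Section 7 lists what remains open. Two longer proofs are given in the Appendix.

## 1. Definitions and Problem Statement

Consider a directed network with node set $N$, link set $A$ and no isolated nodes. Let $n=|N|$ and $m=|A|$, so that $n\le 2m$. Link $a$ runs from its tail $a_t$ to its head $a_h$. There are $k$ origins, and $N_p$ is the set of nodes that can be reached from origin $p$. The O-D flow from $p$ to $q\in N_p$ is $d_{pq}\ge0$. We write $[K]=\{1,\dots,K\}$.

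The cost of link $a$ is a positive, continuous, nondecreasing function $t_a(f_a)$ of its total flow, and it is the same for all travelers. An assignment of the O-D flows to routes is an *equilibrium* if every used route has minimum cost.

For a vector $\mathbf t>0$ of link costs, let $\pi_{pj}$ be the minimum cost from $p$ to $j$. For a link $a$ with $a_t\in N_p$, the *reduced cost* is

$$\bar t_{ap}=\pi_{pa_t}+t_a-\pi_{pa_h}\ge0 .$$

The *minimum cost subnetwork* $A_p^*(\mathbf t)$ consists of the links with $\bar t_{ap}=0$. It is acyclic, it spans $N_p$, and none of its links enters $p$. We call the list of these $k$ subnetworks the *configuration* of $\mathbf t$. A configuration records all ties, which matters because ties are typical at equilibrium.

The following facts are standard.

**Lemma 1.** *All equilibria for a demand $\mathbf d$ have the same link costs, and hence the same configuration. If the cost functions are affine, then the demands with a given configuration form a convex set, on which the equilibrium link costs are affine in $\mathbf d$.*

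**Proof.** Adding the equilibrium inequalities of two equilibria $\mathbf f,\mathbf f'$ gives
$$\sum_a\bigl(t_a(f_a)-t_a(f'_a)\bigr)(f_a-f'_a)\le0.$$
Every term is nonnegative, so $t_a(f_a)=t_a(f'_a)$ for all $a$.

Now let the costs be affine, and take equilibria for two demands with the same configuration. In a convex combination of them, the link costs are the same combination of the two cost vectors. So are the minimum costs and reduced costs, because the two vectors have the same minimum cost routes. The combination is therefore an equilibrium with that configuration. □

With affine costs, a line segment of demands is thus divided into intervals, one for each configuration that it meets. Let $\Gamma(k,m)$ be the largest number of such intervals, over all segments and all networks with affine costs, at most $k$ origins and at most $m$ links. Our problem is to bound the total number of configurations of a network, and to determine $\Gamma(k,m)$.

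## 2. Review of Related Bounds

Listing the subnetworks one by one shows that there are at most $2^{km}$ configurations. When minimum cost routes are unique, the total link flows of an all-or-nothing assignment of unit demands identify the configuration. This gives at most $(kn+1)^m$ configurations without ties. In bits per link, the first bound is linear in $k$, and the second grows with the size of the network.

Graham, Yao, and Yao (1980) proved that a complete network on $n$ nodes, with every node an origin, has only $2^{O(n^2)}$ patterns of shortest routes. Cizma and Linial (2025) improved the constants and showed that the number of systems of unique shortest paths on $n$ vertices is $2^{\Theta(n^2)}$. Their proof, which builds on that of Graham et al., adds up tight inequalities to obtain an integer *signature*, and treats ties by selecting a basis. We use both devices. Our addition is a loading procedure that keeps the signature short for every $k$, $n$ and $m$. For complete networks it recovers the order $2^{O(n^2)}$, though not their constants.

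Lower bounds for parametric flows go back to the networks of Zadeh (1973). Klimm and Warode (2022) compute equilibria as functions of demand and use nested Braess networks to obtain exponentially many pieces with one O-D pair. Griesbach et al. (2025) give exponential upper and lower bounds when the parameter is a price. These examples have $2^{\Theta(m)}$ pieces. Meunier and Pradeau (2019) enumerate candidate subnetworks in polynomial time when the numbers of nodes and user classes are fixed.

Our lower bound borrows three further ideas.

- Composing sawtooth functions multiplies their numbers of pieces, as in Telgarsky (2016).
- Linear systems with coefficients $0,\pm1$ can force superexponentially large numbers (Håstad 1994, Alon and Vu 1997). Their matrices cannot be used directly here, since the sets of links on minimum cost routes are far from arbitrary.
- Straight lines can be made unique shortest routes (Coppersmith and Elkin 2006), and an alternating product of two line systems lets many such routes share links (Hesse 2003).

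## 3. Overview

For the upper bound, we load an artificial flow on the minimum cost subnetwork of each origin. We keep only the total link flows and the net inflow of each origin's flow at each node. These data determine the configuration. An ordinary loading produces flows that grow with the network, so during the descending pass we reduce the flow modulo a small integer. Conservation of flow then fails at some nodes, but at so few that listing them is cheap.

For the lower bound, we build a counter in base $K/2$ that uses a constant number of links per digit. The signal passed from stage to stage is a small change in a link cost. At each stage, travelers from $K/2$ origins abandon a congested link one origin after another as its cost rises. This turns a steadily rising input into a sawtooth.

The same origins must serve all stages, so all stages have the same spacing between cost thresholds. Each sawtooth must therefore be multiplied by $K$ before it enters the next stage. Repeated doubling would take about $\log K$ links per stage, and would give only $2^{O(m)}$ pieces. The main step is to multiply many signals by $K$ simultaneously, without interference, at a constant number of links per signal. We do this with sums along the lines of a high-dimensional grid. Each sum is enforced by an O-D pair whose travelers are divided between two routes of equal cost.

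## 4. The Upper Bound

Let
$$s=\lceil kn/m\rceil+1 .$$
Then $2\le s\le 2k+1$ and $kn+m\le sm$.

Fix $\mathbf t>0$. For each origin, choose a tree $T_p\subseteq A_p^*(\mathbf t)$ that is directed away from $p$ and spans $N_p$. For $a\in A_p^*(\mathbf t)\setminus T_p$, define $\mathbf c_{ap}\in\mathbb R^A$ as the incidence vector of the tree route to $a_t$ followed by $a$, minus that of the tree route to $a_h$. Among these vectors, over all origins together, select a basis of their span. Let $E_p$ be the set of links selected for origin $p$. Then $\sum_p|E_p|\le m$.

We define integer flows $g_{ap}$. Put $g_{ap}=1$ on $E_p$ and $g_{ap}=0$ outside $T_p\cup E_p$. Visit the nodes $j\in N_p\setminus\{p\}$ in descending topological order. When $j$ is visited, the flows leaving it are known, and we divide their sum by $s$:

$$\sum_{a:\,a_t=j}g_{ap}=s\kappa_{pj}+r_{pj},\qquad 0\le r_{pj}<s. \tag{1}$$

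Assign the flow $r_{pj}+1$ to the tree link that enters $j$. If $\iota_{pj}$ links of $E_p$ enter $j$, then the net inflow at $j$ is

$$\beta_{pj}=1+\iota_{pj}-s\kappa_{pj}. \tag{2}$$

Let $G_a=\sum_pg_{ap}$. We call $(\mathbf G,\boldsymbol\iota,\boldsymbol\kappa)$ a *signature* of $\mathbf t$.

**Lemma 2.** *At most $(26s^4)^m$ signatures are possible.*

**Proof.** The sum of $\beta_{pj}$ over $j\ne p$ is the flow leaving $p$, which is nonnegative. By (2), $s\sum_j\kappa_{pj}\le n+|E_p|$. Summing over origins gives $\sum_{p,j}\kappa_{pj}\le m$. Also $\sum_{p,j}\iota_{pj}\le m$. Every tree link receives at most $s$ units, so $\sum_aG_a\le skn+m\le s^2m$.

There are $\binom{D+S}{D}$ nonnegative integer vectors of length $D$ with sum at most $S$. The number of signatures is therefore at most

$$\binom{s^2m+m}{m}\binom{kn+m}{m}^2\le\bigl(\mathrm e^3(s^2+1)s^2\bigr)^m\le(26s^4)^m.\qquad\square$$

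**Lemma 3.** *Cost vectors with a common signature have the same configuration.*

**Proof.** Let $\mathbf t$ and $\mathbf t'$ have a common signature, and mark the objects of $\mathbf t'$ by primes. Expanding the reduced costs gives

$$\sum_{p,a}g_{ap}\bar t'_{ap}=\mathbf t'\cdot\mathbf G-\sum_p\sum_{j\in N_p\setminus\{p\}}\pi'_{pj}\beta_{pj}. \tag{3}$$

By (2), the right side depends on $\mathbf g$ only through the signature. It therefore equals $\sum_{p,a} g'_{ap}\bar t'_{ap}$, which is zero. Since $g_{ap}\ge1$ on $T_p\cup E_p$, we get $\bar t'_{ap}=0$ on those links.

Thus $T_p$ is a minimum cost tree for $\mathbf t'$, and $\bar t'_{ap}=\mathbf t'\cdot\mathbf c_{ap}$ for all $a\in A_p^*(\mathbf t)\setminus T_p$. This product vanishes on the selected basis, and hence on all the vectors $\mathbf c_{ap}$. Therefore $A_p^*(\mathbf t)\subseteq A_p^*(\mathbf t')$. The reverse inclusion follows by symmetry. □

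Lemmas 2 and 3 give the first main result.

**Theorem 1.** *As the link costs range over all positive vectors, a network with $k$ origins, $n$ nodes and $m$ links has at most $(26s^4)^m$ configurations, where $s=\lceil kn/m\rceil+1$. In particular,*
$$\Gamma(k,m)\le\bigl(26(2k+1)^4\bigr)^m.$$

A signature can be decoded in polynomial time. Treat $\mathbf t'$ and $\boldsymbol\pi'$ as unknowns with $\pi'_{pp}=0$. Require that all reduced costs be nonnegative and that the right side of (3) be zero. The true costs satisfy this linear system. By the proof of Lemma 3, $a\in A_p^*(\mathbf t)$ exactly when $\bar t'_{ap}=0$ in every solution, which can be tested by linear programming. For the dimensions of the Chicago regional network ($k=1{,}790$, $n=12{,}982$, $m=39{,}018$), the bound is below 42 bits per link, or about 0.2 MB. This measures information content, and the decoding is not meant for use inside an assignment algorithm.

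The restricting subnetworks of Bar-Gera (2002, Equation (46)) can be larger than $A_p^*$. When all contributing routes have minimum cost, they consist of all links $[i,j]$ with $\pi_{pi}<\pi_{pj}$. These lists of subnetworks also number $(2k)^{O(m)}$. To see this, add for every link $[i,j]$ a new node, entered from $i$ and from $j$ by links of cost one. The configuration of the enlarged network records every comparison, and Theorem 1 applies with $3m$ links.

The next example shows that the form of the bound is correct for sparse and dense networks alike.

**Lemma 4.** *Let $k\le D$ and $2\le w\le D$. Join each of $k$ origins to each of $w$ hubs, and each hub to each of $D$ destinations. This network has at least $s^{m/8}$ configurations.*

**Proof.** Here $m=(k+D)w$ and $n\le2(k+D)$, so $s\le2+2k/w$. Give the link from origin $p$ to hub $h$ the cost $C-ph$, with $C$ large.

For one destination, choose integers $0\le\theta_1\le\dots\le\theta_{w-1}\le k$, and let its link from hub $h+1$ cost $\theta_h+\frac12$ more than its link from hub $h$. Then exactly $\theta_h$ origins reach it through a hub numbered at most $h$. This gives $\binom{k+w-1}{w-1}\ge(s/2)^{w-1}$ possibilities. Alternatively, any nonempty set of hubs can be made the set of optimal hubs for origin 1, which gives at least $2^{w-1}$ possibilities.

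The larger of the two counts is at least $s^{(w-1)/2}$. Destinations can be treated independently, and $D(w-1)/2\ge m/8$. □

## 5. A Counter Made of Sums

Lemma 4 varies many costs independently. We now turn to a single parameter. Fix an even integer $K\ge4$ and an integer $H\ge K^3$, and put
$$J=K/2,\qquad B=K^K,\qquad Q=BKH.$$

A *point* is an element $g\in[K]^K$. The *line* $L_j(g)$ consists of the $K$ points that agree with $g$ outside coordinate $j$, and $j$ is its *direction*. There are $B$ points and $B$ lines. A line is *inner* if all of its fixed coordinates are smaller than $K$. The number of inner lines is $K(K-1)^{K-1}\ge B/3$.

An *amplifier* has a variable $w_g$ for each point and variables $z_\ell,y_\ell$ for each line. They are subject to the equations

$$w_g=\sum_{j=1}^Kz_{L_j(g)}, \tag{4a}$$

$$y_\ell=\sum_{g\in\ell}w_g, \tag{4b}$$

$$0=\sum_{g_{j'}=1}^Kz_{L_j(g)}. \tag{4c}$$

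There is one equation (4c) for each ordered pair $j\ne j'$ and each choice of the other $K-2$ coordinates of $g$. Each of the three families thus has at most $B$ equations.

**Lemma 5.** *For any values of $z_\ell$ on the inner lines, (4) has exactly one solution. It satisfies $y_\ell=Kz_\ell$ for every line $\ell$.*

**Proof.** Let $Z\subset\mathbb R^K$ be the space of vectors with sum zero. For fixed $j$, (4c) says that the array of $z$-values in direction $j$ lies in $Z^{\otimes(K-1)}$. Deleting the last coordinate is an isomorphism from $Z$ to $\mathbb R^{K-1}$. Hence the inner values are free and determine the array. Equations (4a) and (4b) then determine $\mathbf w$ and $\mathbf y$.

If $\ell$ has direction $j'$, then
$$y_\ell=\sum_{j=1}^K\sum_{g\in\ell}z_{L_j(g)}.$$
The term $j=j'$ equals $Kz_\ell$, and the other terms vanish by (4c). □

Take $KH$ amplifiers with separate variables. Number all their inner lines $1,\dots,R$ in any order, and write $z_i,y_i$ for the variables of the $i$th. Note that $Q/3\le R\le Q$. Introduce new variables $x_1$ and $u_i,v_i$ for $i\in[R]$, and let $x_{i+1}$ be another name for $y_i$. Impose

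$$x_i=u_i+v_i,\qquad u_i=v_i+z_i\qquad(i\in[R]). \tag{5}$$

Let $S$ be the space of solutions of (4) and (5). By Lemma 5, the values $x_1,u_1,\dots,u_R$ are free coordinates on $S$, with

$$v_i=x_i-u_i,\qquad z_i=2u_i-x_i,\qquad x_{i+1}=K(2u_i-x_i). \tag{6}$$

Define
$$\psi(u)=\sum_{p=1}^J\max(u-p,0),$$
which has slope $\tau$ on the interval $(\tau,\tau+1)$ for $\tau=0,\dots,J-1$. To each string of digits $\boldsymbol\tau\in\{0,\dots,J-1\}^R$ associate the positive number

$$\lambda(\boldsymbol\tau)=\sum_{i=1}^R2\tau_iK^{1-i}+\tfrac12K^{1-R}. \tag{7}$$

These numbers increase with the lexicographic order of the strings.

**Lemma 6.** *Let $W$ be a finite convex function on $S$. There are $\epsilon_0,\dots,\epsilon_R>0$ such that, for every string $\boldsymbol\tau$, the minimizer over $S$ of*

$$\tfrac12x_1^2-\lambda(\boldsymbol\tau)x_1+\sum_{i=1}^R\epsilon_i\bigl(\tfrac12v_i^2+\psi(u_i)\bigr)+\epsilon_0W \tag{8}$$

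*satisfies $\tau_i<u_i<\tau_i+1$ for all $i$.*

**Proof.** See Appendix. □

## 6. The Network

Equations (4) and (5) have $O(Q)$ variables but on the order of $KQ$ terms. They must be enforced with $O(Q)$ links, and with a number of origins that is polynomial in $K$. We first arrange the sums of one amplifier along straight lines in the plane.

The arrangement consists of *cells* and *rows*. Each cell $\nu$ has integer coordinates $(X_\nu,Y_\nu)$, and different cells may have the same coordinates. A row of *slope* $c$ is a sequence of cells in which every step adds $(1,c)$ to the coordinates. Each cell is labeled by a variable. Each row is labeled by the left side of an equation, and its cells are labeled by the terms on the right side. There are five groups of rows, and the first four use disjoint sets of cells.

1. For (4a), take a cell for each line $L_j(g)$, at $\bigl(j,\ \sum_i(j-i)g_i\bigr)$. This position does not depend on $g_j$. The row of $g$ is $L_1(g),\dots,L_K(g)$, with slope $\sum_ig_i$.
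2. For (4b), take a cell for each point $g$, at $\bigl(\sum_ig_i,\ \sum_iig_i\bigr)$. The points of a line of direction $j$, in increasing order, form a row of slope $j$.
3. For (4c), take another cell for each line $L_j(g)$, at $\bigl(\sum_{i\ne j}g_i,\ \sum_{i\ne j}ig_i\bigr)$. The terms of an equation (4c), in increasing order of $g_{j'}$, form a row of slope $j'$.
4. For each of the two equations (5) that belong to an inner line, take two new cells at $(1,1)$ and $(2,2)$. They form a row of slope 1.
5. Every cell is also a one-cell row, which is assigned slope 0 and the label of that cell.

*Rows of equal slope have no cell in common.* In group 1 this holds because distinct points of a line have distinct coordinate sums, and in the other groups it is immediate. There are at most $7B$ cells, $12B$ rows and $3BK$ steps. All slopes lie in $\{0,\dots,K^2\}$, and $1\le X_\nu\le K^2$.

Index the $KH$ amplifiers by pairs $(e,b)\in[K]\times[H]$. All of them use the same arrangement, each with its own variables as labels. We now describe the network and a *base cost* for each link. Nodes that receive no link are discarded.

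**Core.** For each cell $\nu$ and each $\eta\in[3H]$, create nodes $\nu^-_\eta$ and $\nu^+_\eta$. For each cell $\nu$ and amplifier $(e,b)$, create a *cell link*

$$\nu^-_{b+eX_\nu}\longrightarrow\nu^+_{b+eX_\nu+e}\qquad\text{of base cost }e^2.$$

The indices are at most $H+K(K^2+1)\le3H$. For each step $(\nu,\nu')$ in a row of slope $c$, and each $\eta$, create a *connector* from $\nu^+_\eta$ to $\nu'^{\,-}_\eta$ of base cost $c^2$. Connectors are shared among amplifiers. For every row and amplifier, the cell links and connectors form a route segment, which we call the *track* of that pair.

**Ports.** For each variable, and for the constant 0, create a link of base cost 1 between two new nodes. This link is the *port* of the variable or constant.

**Equation pairs.** Create an origin $p_{ce}$ for each $c\in\{0,\dots,K^2\}$ and $e\in[K]$. Define a potential on the core by

$$\Pi_{ce}(\nu^-_\eta)=2cY_\nu+2e\eta-(c^2+e^2)X_\nu,\qquad \Pi_{ce}(\nu^+_\eta)=\Pi_{ce}(\nu^-_\eta)-e^2. \tag{9}$$

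Let $C$ exceed all the absolute values of these potentials. For each row of slope $c$ and each amplifier $(e,b)$, do the following.

- Join $p_{ce}$ to the first node $j$ of the track, at base cost $C+\Pi_{ce}(j)$.
- Join $p_{ce}$ to the tail of the port of the row's label, at base cost 1, unless that link already exists.
- Create a destination $q$, entered from the last node of the track and from the head of that port. Choose positive base costs for these two links so that the *track route* and the *port route* from $p_{ce}$ to $q$ have equal base cost.

We call $(p_{ce},q)$ an *equation pair*.

**Thresholds.** Create origins $1,\dots,J$, two hubs $h$ and $h'$, and destinations $q_1,\dots,q_R$. Join origin $p$ to $h$ at base cost 1 and to $h'$ at base cost $1+\delta p$, where $\delta>0$ will be chosen later. For each $i$, join $h$ to the tail of the port of $u_i$, and the head of that port to $q_i$, each at base cost 1. Join $h'$ to $q_i$ at base cost 3.

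**Variable demand.** Join one more origin to the tail of the port of $x_1$, at base cost 1. Its only destination is the head of that port, and its O-D flow is the parameter $\lambda$.

The network is acyclic and has $K(K^2+1)+J+1\le2K^3$ origins. Its links are counted in Table 1.

**Table 1. Size of the Network**

| Links | Upper bound |
|---|---|
| Cell links | $7Q$ |
| Connectors | $3BK\cdot3H=9Q$ |
| Ports | $5Q+2$ |
| Links added for equation pairs | $48Q$ |
| Links added for thresholds and variable demand | $3Q+K+1$ |
| Total | $73Q$ |

**Lemma 7.** *Under the base costs, every route of an equation pair other than its track route and its port route costs at least one unit more than these two.*

**Proof.** The port route is the only route from $p_{ce}$ through the port, so any other route ends through the last node of the track. By (9), the base cost of a core link exceeds the increase of $\Pi_{ce}$ along it by

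$$(e-e')^2\ \text{ for a cell link of an amplifier }(e',b'),\qquad (c-c')^2\ \text{ for a connector of slope }c'.$$

A route from $p_{ce}$ to a core node $j$ therefore costs $C+\Pi_{ce}(j)$ plus a sum of such squares. On the track all the squares vanish.

Conversely, follow backward from the last node of the track any route on which all the squares vanish. A node $\nu_\eta^+$ has only one entering cell link with $e'=e$. The cell $\nu$ lies in only one row of slope $c$. If $\nu$ is not first in that row, then $\nu^-_\eta$ has no link from $p_{ce}$, and its only entering connector of slope $c$ is that of the track. If $\nu$ is first, then no connector of slope $c$ enters, and the route comes directly from $p_{ce}$. The route is thus the track route. On every other route, some square is at least 1. □

**Theorem 2.** *Let $K\ge4$ be even and let $m\ge73K^{K+4}$. There is an acyclic network with at most $m$ links, at most $2K^3$ origins, positive nondecreasing affine costs, and O-D flows that are all fixed except for one, $\lambda$, with the following properties.*

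*(a) As $\lambda$ ranges over $[0,K]$, the equilibrium has at least $(K/2)^{m/440}$ different configurations.*

*(b) On one link the equilibrium flow is unique, and as a function of $\lambda$ it has at least $(K/2)^{m/440}$ linear pieces.*

**Proof.** See Appendix. □

The configurations exhibited in the proof are distinguished by links that must carry flow. The conclusion therefore also applies to the sets of links used by the origins, whichever equilibrium is chosen.

**Theorem 3.** *For every $k\ge128$ there is a threshold $m_0(k)=2^{O(k^{1/3}\log k)}$ such that*

$$k^{m/4000}\le\Gamma(k,m)\le k^{6m}\qquad\text{for all }m\ge m_0(k).$$

*Moreover, for all large $m$, networks with $O(\log^3m)$ origins attain $2^{\Omega(m\log\log m)}$ configurations along a segment.*

**Proof.** The upper bound follows from Theorem 1, because $26(2k+1)^4\le k^6$ for $k\ge128$. For the lower bound, let $K$ be the largest even integer with $2K^3\le k$. Then $K\ge4$, and with $J=K/2$,
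$$k<2(K+2)^3\le54J^3\le J^9.$$
Apply Theorem 2 with $m_0(k)=73K^{K+4}$.

For the last statement, take the largest even $K$ with $73K^{K+4}\le m$. It has order $\log m/\log\log m$. □

## 7. Conclusions and Future Research

The minimum cost subnetworks of different origins are strongly dependent. Together they contain $O(\log 2k)$ bits per link. In sufficiently large networks with $k\ge128$ origins and affine costs, the variation of one O-D flow can already require that many bits, up to a constant factor. Any method that lists the pieces of the equilibrium explicitly therefore needs, in the worst case, time superexponential in the number of links.

The results have limits. They count configurations of equilibria, and do not bound the iterations that an algorithm needs for one demand matrix. We have not estimated the sizes of the numbers in the construction or optimized the constants.

The bounds on $\Gamma$ also do not match when origins are plentiful. For $k$ proportional to $m$, we have shown only that $\log\Gamma(k,m)$ lies between the orders $m\log\log m$ and $m\log m$. The loss comes from the size $K^K$ of the amplifier. An amplifier of size polynomial in $K$ that could be arranged as in §6 would close the gap. It would also be of interest to know whether planar networks can have superexponentially many pieces.

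## Appendix

**Proof of Lemma 6.** We use the following fact. If $F$ is strongly convex and $V$ is finite and convex, then the minimizer $\zeta_\epsilon$ of $F+\epsilon V$ tends to the minimizer $\zeta$ of $F$ as $\epsilon\downarrow0$. Indeed, for a constant $\sigma>0$ and a subgradient $\mathbf v$ of $V$ at $\zeta$,

$$\sigma\|\zeta_\epsilon-\zeta\|^2\le F(\zeta_\epsilon)-F(\zeta)\le\epsilon\bigl(V(\zeta)-V(\zeta_\epsilon)\bigr)\le\epsilon\|\mathbf v\|\,\|\zeta_\epsilon-\zeta\|.$$

Let $\phi(x,u)=\frac12(x-u)^2+\psi(u)$. Let $U(x)$ be its minimizer in $u$, and let $V(x)$ be the minimum value. Then $U$ is continuous, and $V$ is finite and convex. For a digit $\tau$, differentiation gives

$$U(x)=x-\tau\in(\tau,\tau+1)\qquad\text{when }2\tau<x<2\tau+1. \tag{10}$$

For a string $\boldsymbol\tau$, put $\hat x_R=2\tau_R+\frac12$ and $\hat x_i=2\tau_i+\hat x_{i+1}/K$ for $i<R$. Backward induction shows that $2\tau_i<\hat x_i<2\tau_i+1\le K-1$, and (7) gives $\hat x_1=\lambda(\boldsymbol\tau)$. Let $\hat u_i=U(\hat x_i)$. By (10), $\hat u_i\in(\tau_i,\tau_i+1)$, and for $i<R$,
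$$K(2\hat u_i-\hat x_i)=K(\hat x_i-2\tau_i)=\hat x_{i+1}.$$
These values thus agree with (6). It suffices to bring the minimizer of (8) close to $(\hat x_1,\hat u_1,\dots,\hat u_R)$ for all strings at once.

Define
$$F_0=\tfrac12x_1^2-\lambda(\boldsymbol\tau)x_1,\qquad F_i=F_{i-1}+\epsilon_i\phi(x_i,u_i).$$
By (6), $F_i$ is a function of $(x_1,u_1,\dots,u_i)$. It is strongly convex, because the change to the coordinates $(x_1,v_1,\dots,v_i)$ is triangular and invertible.

We claim that $\epsilon_1,\dots,\epsilon_i$ can be chosen so that, for every string, the minimizer of $F_i$ is within any prescribed distance of $(\hat x_1,\hat u_1,\dots,\hat u_i)$. For $i=0$ the minimizer is $\hat x_1$.

For $i\ge1$, the first $i$ coordinates of the minimizer of $F_i$ minimize $F_{i-1}+\epsilon_iV(x_i)$, and the last coordinate is $U(x_i)$. First choose $\epsilon_1,\dots,\epsilon_{i-1}$ by induction, with a sufficiently small tolerance. Then choose $\epsilon_i$ small, using the fact above. There are finitely many strings, so one choice serves them all. Continuity of $U$ proves the claim.

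A last application of the same fact, to $F_R+\epsilon_0W$, completes the proof. □

**Proof of Theorem 2.** Take $H=\lfloor m/(73K^{K+1})\rfloor\ge K^3$. Then $m/146\le Q\le m/73$. The network of §6 has at most $m$ links, and $R\ge m/438$. Since $m\ge73\cdot4^8$, we also have $R-1\ge m/440$.

*The convex program.* Call the cell links and the ports of the variables *congested*. All other links, including the port of 0, will have constant costs equal to their base costs. Associate a number $\xi_a$ with each congested link. For an equation pair $\rho$, let $\mathbf D_\rho$ be the incidence vector of its track route minus that of its port route, restricted to the congested links.

Consider the equations $\mathbf D_\rho\cdot\boldsymbol\xi=0$. For the one-cell rows, they say that each cell link has the same value as the port of its label. For the other rows, they then say that the port values satisfy (4) and (5). We may therefore identify their solution space with $S$.

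Apply Lemma 6 with $W=\frac12\sum_a\xi_a^2$. The objective (8) becomes

$$\tfrac12\sum_a\gamma_a\xi_a^2+\sum_i\epsilon_i\psi(u_i)-\lambda x_1 .$$

Here $\gamma_a=1+\epsilon_0$ for the port of $x_1$, $\gamma_a=\epsilon_i+\epsilon_0$ for the port of $v_i$, and $\gamma_a=\epsilon_0$ otherwise.

For a string $\boldsymbol\tau$, let $\lambda=\lambda(\boldsymbol\tau)$ and let $\boldsymbol\xi$ be the minimizer. At that point $\psi'(u_i)=\tau_i$. Let $I_a(x)$ equal 1 if $a$ is the port of the variable $x$, and 0 otherwise. There are multipliers $\mu_\rho$ such that, for every congested link,

$$\gamma_a\xi_a+\sum_i\epsilon_i\tau_iI_a(u_i)-\lambda I_a(x_1)=\sum_\rho\mu_\rho D_{\rho a}. \tag{11}$$

*Demands and costs.* Fix one multiplier vector for each string, and choose $M$ larger than all the resulting values $|\mu_\rho|$. Give every equation pair the O-D flow $2M$. Give each pair $(p,q_i)$ with $p\in[J]$ the O-D flow $\epsilon_i$. Apart from $\lambda$, all other O-D flows are zero.

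Let $n_a$ be the number of track routes and port routes that contain $a$, and put

$$f_a^0=Mn_a+J\sum_i\epsilon_iI_a(u_i).$$

A congested link of base cost $t_a^0$ receives the cost function

$$t_a(f)=t^0_a+\frac{\delta}{\gamma_a}\,(f-f_a^0). \tag{12}$$

None of $\gamma_a$, $f_a^0$, $t_a^0$ and $\boldsymbol\xi$ depends on $\delta$. Choose $\delta>0$ so small that $t_a(0)>0$ for all congested links, and that $\delta\|\boldsymbol\xi\|_1<1$ for all strings. The network, its cost functions and its fixed O-D flows are now independent of the string.

*An equilibrium for each string.* For $\lambda=\lambda(\boldsymbol\tau)$, assign the flows as follows.

- Equation pair $\rho$ sends $M+\mu_\rho$ on its track route and $M-\mu_\rho$ on its port route.
- Pair $(p,q_i)$ uses the port of $u_i$ if $p>\tau_i$, and uses hub $h'$ otherwise.
- The variable demand uses its only route.

By (11), the total flow on a congested link is

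$$f_a=Mn_a+\sum_\rho\mu_\rho D_{\rho a}+\sum_i\epsilon_i(J-\tau_i)I_a(u_i)+\lambda I_a(x_1)=f_a^0+\gamma_a\xi_a .$$

By (12), its cost is $t_a^0+\delta\xi_a$.

The two used routes of an equation pair have equal cost, because $\mathbf D_\rho\cdot\boldsymbol\xi=0$. The cost difference between any two routes departs from its base value by at most $\delta\|\boldsymbol\xi\|_1<1$. By Lemma 7, all other routes of the pair are more expensive.

Pair $(p,q_i)$ has exactly two routes. The route through the port costs $4+\delta u_i$, and the route through $h'$ costs $4+\delta p$. Since $\tau_i<u_i<\tau_i+1$, the assigned route is strictly cheaper. The assignment is therefore an equilibrium.

*Counting.* By Lemma 1, these are the link costs of every equilibrium at $\lambda(\boldsymbol\tau)$. For $p\in[J]$, the link $[h',q_i]$ belongs to $A_p^*$ exactly when $p\le\tau_i$. The configuration thus determines $\boldsymbol\tau$, so $J^R$ configurations occur for $\lambda\in[0,K]$. This proves (a).

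The port $a$ of $u_R$ has a strictly increasing cost, so its equilibrium flow is unique. By Lemma 1 it is piecewise affine in $\lambda$. At $\lambda(\boldsymbol\tau)$ it equals $f_a^0+\gamma_au_R$, with $\tau_R<u_R<\tau_R+1$. Consider the $J^{R-1}$ values $\lambda(\boldsymbol\tau)$ with $\tau_R=0$, at which $u_R<1$. Between any two of them lies a value with $\tau_R=1$, at which $u_R>1$. No two of them can therefore belong to one interval on which the flow is affine. This proves (b). □
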